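# A Deterministic Distributed Algorithm for Exact Single-Source Shortest Paths in Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that computes exact single-source shortest paths in directed graphs with nonnegative, polynomially bounded integer weights in $\tilde O(\sqrt n\,D^{1/4}+D)$ rounds of the broadcast CONGEST model. Here $n$ is the number of nodes, $D$ is the hop diameter of the network, and internal computation is free.

Henzinger, Krinninger, and Nanongkai [STOC 2016] gave a deterministic $(1+o(1))$-approximation for undirected graphs in $n^{1/2+o(1)}+D^{1+o(1)}$ rounds. They asked whether approximate distances, or even reachability, can be computed deterministically in sublinear time in directed graphs. Our result answers this question. For $D=n^{o(1)}$ and for $D\ge n^{2/3}$, it removes both the approximation error and the restriction to undirected graphs within their running time. For all $D$ it matches the randomized bound of Chechik and Mukhtar [PODC 2020], although faster randomized algorithms are known for intermediate $D$.

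We develop two tools: (i) a deterministic replacement for the hitting set argument in weighted directed graphs, and (ii) a deterministic way to run Dijkstra's algorithm in batches on an overlay network with little communication.

## 1 Introduction

In the CONGEST model, the nodes of a network solve a graph problem by exchanging short messages with their neighbors in synchronous rounds. The number of rounds is expressed in terms of the number of nodes $n$ and the hop diameter $D$. We study the *single-source shortest paths* problem (SSSP), in which every node has to learn its distance from a source $s$. The Bellman–Ford algorithm solves it in $O(n)$ rounds. There is a lower bound of $\tilde\Omega(\sqrt n+D)$ rounds, which holds even for randomized approximation algorithms and for networks of logarithmic diameter [Elk06, DHK+12]. (The notation $\tilde O$ and $\tilde\Omega$ hides factors polylogarithmic in $n$.)

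Henzinger, Krinninger, and Nanongkai [HKN16] almost matched this bound with a deterministic $(1+o(1))$-approximation algorithm that takes $n^{1/2+o(1)}+D^{1+o(1)}$ rounds. Becker et al. [BFKL21] made the overhead polylogarithmic, and Rozhoň et al. [RGH+22] obtained a deterministic $(1+\epsilon)$-approximation in $\tilde O((\sqrt n+D)\epsilon^{-2})$ rounds. All three algorithms are approximate and need an undirected graph.

Exact distances and directed graphs have been handled with randomization [Nan14, GU15, Elk17, GL18, FN18]. For exact directed SSSP, Chechik and Mukhtar [CM20] achieved $\tilde O(\sqrt nD^{1/4}+D)$ rounds. This was later improved to $\tilde O(\sqrt n+D+n^{2/5+o(1)}D^{2/5})$ [CFR21, CF23, RHM+23]. These algorithms sample nodes at random in order to hit long shortest paths [UY91]. The deterministic substitute for sampling in [HKN16] depends on distances being symmetric. The authors of [HKN16] therefore asked whether approximate SSSP or reachability in directed graphs has a deterministic sublinear-time algorithm. For these problems and for exact SSSP, Bellman–Ford is the fastest deterministic algorithm for general networks that we know of in the literature.

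### 1.1 Our Results

**Theorem 1.1.** *In the broadcast CONGEST model there is a deterministic algorithm that, given a directed graph with nonnegative, polynomially bounded integer weights and a source $s$, computes the exact distances from $s$ and a shortest-path tree in $\tilde O(\sqrt n\,D^{1/4}+D)$ rounds.*

| Reference | Deterministic | Exact | Directed | Rounds |
|---|---|---|---|---|
| Bellman–Ford | yes | yes | yes | $O(n)$ |
| [HKN16] | yes | no | no | $n^{1/2+o(1)}+D^{1+o(1)}$ |
| [BFKL21, RGH+22] | yes | no | no | $\tilde O(\sqrt n+D)$ |
| [CM20] | no | yes | yes | $\tilde O(\sqrt nD^{1/4}+D)$ |
| [CF23, RHM+23] | no | yes | yes | $\tilde O(\sqrt n+D+n^{2/5+o(1)}D^{2/5})$ |
| Theorem 1.1 | yes | yes | yes | $\tilde O(\sqrt nD^{1/4}+D)$ |

The bound is optimal up to polylogarithmic factors for $D=\Theta(\log n)$ and for $D\ge n^{2/3}$. Two runs give a deterministic $2$-approximation of the weighted diameter of such a graph, namely $\max_v d(s,v)+\max_v d(v,s)$.

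The result has two limitations. First, for intermediate $D$ our bound exceeds the undirected approximate one by a factor of up to $\tilde O(n^{1/8})$, and that of [CF23, RHM+23] by up to $\tilde O(n^{1/16})$. Second, we use the free internal computation that the model grants: nodes enumerate seeds of polylogarithmic length.

### 1.2 Overview of Techniques

By a reduction of Rozhoň et al. [RHM+23], it suffices to approximate distances in directed graphs. As in [Nan14, HKN16], we select a few *centers*, connect them into an *overlay network*, and solve the problem there.

#### 1.2.1 Deterministic Path Hitting in Directed Graphs

We keep the idea of [HKN16] that a long path need only be *almost* hit. In our setting this means that a detour through some center is cheap. We start with all nodes as candidates and repeatedly halve the candidate set, so that shortest paths keep about half of their candidates.

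To halve the set we would like to search from all candidates, but this causes too much congestion. We therefore first split the graph into parts with few candidates each, such that short paths between candidates of one part stay inside that part. Each splitting step needs either a balanced cut or a *pivot*, which is a node at small round-trip distance from half of the candidates. Pivots are usually found by estimating ball sizes from a random sample. We instead fix the ID of a pivot bit by bit, guided by the cost of transporting the uniform distribution on the candidates to the remaining IDs and back. Either this cost grows by only a small additive term, or a dual solution of the transport problem gives a balanced cut. A local first-order method computes the dual solutions in time nearly linear in the distance range.

#### 1.2.2 Shortest Paths on the Overlay Network

On an overlay network with $N$ centers, Dijkstra's algorithm takes $\tilde O(ND)$ rounds. After rounding, only polylogarithmically many edge weights occur. Suppose that, for each center and each weight, all nodes know $k$ outgoing edges to unsettled centers. Then they can perform $k$ steps of Dijkstra's algorithm internally.

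These lists have to be refilled as centers become settled, and one center may occur in all of them. We show how to keep them balanced, for every order of settling, with $\tilde O(Nk)$ messages in total. With $k\approx\sqrt D$ this gives $\tilde O(N\sqrt D+D)$ rounds.

### 1.3 Related Work

Deterministic hitting sets for shortest paths have been constructed for all-pairs problems, where much more time or work is available [AR20, KS21]. Iterated halving is a classical tool of discrepancy theory [Cha00]. The alternative between a cut and a pivot comes from directed low-diameter decompositions [BNW22], which have deterministic sequential constructions [BFHL25, Li25].

Our first-order method is inspired by Sherman's area convexity [She17], which achieves the same dependence on the accuracy. Our version needs no global communication. Related length-constrained flow problems were solved in CONGEST with a polynomial dependence on the length in [HHS23].

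Batching Dijkstra's algorithm by lists of nearby nodes goes back to Spencer [Spe97] and is also used in [HLMT26]. The parallel algorithms of [KNS26, HLLZ26] treat nodes that occur in many lists separately, the latter through a halving hierarchy. Our refilling problem is a form of the job–machine problem of [BSS22], where a randomized solution is analyzed with the same harmonic sum that we use. Our argument by levels resembles the analysis of online assignment in [ANR95].

### 1.4 Organization

Section 2 introduces the notation and the known tools. Section 3 contains the path hitting algorithm. Section 4 builds the overlay network, solves SSSP on it, and proves Theorem 1.1. The appendix proves the variants of known results that we need.

## 2 Preliminaries

### 2.1 Notation

Graphs $G=(V,E,w)$ are directed and have no loops or parallel edges. For a walk $\pi$ we write $w(\pi)$ for its weight and $|\pi|$ for its number of edges. The distance from $u$ to $v$ is $d(u,v,G)$. The minimum weight of a $u$-$v$ walk with at most $h$ edges is $d^h(u,v,G)$. We omit $G$ when it is clear.

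For $U\subseteq V$ and $d(u,v)<\infty$, let $c_U(u,v)$ be the largest number of nodes of $U$ on a shortest $u$-$v$ path. For a function $f$ and a nonempty set $A$, let $f(A)$ be the average of $f$ over $A$. We write $\log$ for the binary logarithm and assume that $n$ exceeds a suitable constant.

### 2.2 CONGEST Model and Problem Formulation

The network is a connected undirected graph on $V$ with hop diameter $D$. Nodes have distinct IDs of $\lambda=O(\log n)$ bits and unlimited computational power. In each round of the *broadcast* CONGEST model, a node sends one $O(\log n)$-bit message, the same to all its neighbors.

Every edge of the input graph $G$ joins two neighbors in the network. Both endpoints know its direction and its weight in $\{0,\dots,W\}$, where $W=\operatorname{poly}(n)$. Directions do not restrict communication. In the SSSP problem every node $v$ has to learn $d(s,v)$. If this distance is finite and $v\ne s$, it also has to learn its parent in a shortest-path tree.

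Most of the paper concerns the following problem.

**Definition 2.1.** In the *labeled problem with accuracy $\epsilon$*, the weights are positive integers and each node $v$ has a nonnegative integer label $a(v)$, all polynomially bounded. Let $d_a(v,G)=\min_u\,(a(u)+d(u,v,G))$. Every node $v$ has to compute a value between $d_a(v,G)$ and $(1+\epsilon)\,d_a(v,G)$.

### 2.3 Toolkit

A *word* is a string of polylogarithmic length, and to *publish* a word is to make it known to all nodes. We first build a breadth-first search tree of the network and publish $n$, $\lambda$, $W$, and a $2$-approximation of $D$. Pipelining on this tree performs each of the following tasks in $\tilde O(M+D)$ rounds [Pel00]:

- publishing $M$ words held by arbitrary nodes;
- publishing $M$ sums, each named by a word, to which arbitrary nodes contribute.

**Rounding.** For $\rho>0$, let $G^\rho$ be $G$ with the weights $w^\rho=\lceil w/\rho\rceil$. Every walk $\pi$ satisfies
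$$w(\pi)\le\rho\,w^\rho(\pi)\le w(\pi)+\rho|\pi|. \tag{1}$$

**Conditional expectations.** We use this method in the following form (see [Lub93, CPS17]).

**Lemma 2.2.** *Let $r$ be polylogarithmic, and let every node $v$ know a function $g_v$ from $\{0,1\}^r$ to integers of word size. In $\tilde O(D)$ rounds we can publish a seed $z$ for which $\sum_v g_v(z)$ is at least its average over all seeds.*

*Proof.* Fix the bits one at a time. For both values of the next bit, each node sums $g_v$ over all completions. Publish the two totals and take the value with the larger one. ∎

Recall that a seed of $O(K\log n)$ bits, read as a polynomial over a field of characteristic two, assigns $K$-wise independent uniform $O(\log n)$-bit strings to all $O(\log n)$-bit names.

**Source detection.** We need the algorithm of Lenzen and Peleg [LP13] with some extra information attached to its messages. Appendix A contains a proof.

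**Lemma 2.3.** *Let $G$ have positive integer weights, let $A,U\subseteq V$ with $|A|\le\sigma$, let $\Delta\le\operatorname{poly}(n)$, and let $K\geq 1$ be polylogarithmic. In $\tilde O(\sigma+\Delta)$ rounds of communication along the edges of $G$, every node $v$ can deterministically learn $d(x,v)$ for all $x\in A$ with $d(x,v)\le\Delta$. For each such $x$ with $c_U(x,v)\ge K$, it also learns a* witness set*, consisting of $K$ nodes of $U$ that lie on one shortest $x$-$v$ path.*

**From approximate to exact distances.** The next reduction is due to Rozhoň et al. [RHM+23], building on [KS97]. Appendix B proves it in the form stated here.

**Lemma 2.4.** *Exact SSSP can be solved deterministically by solving $O(\log^2n)$ instances of the labeled problem on the same network, plus $\tilde O(D)$ further rounds. In each instance, $1/\epsilon$ is an integer of size $O(\log n)$.*

## 3 Deterministic Path Hitting in Directed Graphs

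In this section $G$ has positive, polynomially bounded integer weights, and $h$ is an integer with $\sqrt n\le h\le n$.

**Theorem 3.1.** *Let $\kappa\ge1$ be an integer that is at most polylogarithmic. There is an integer $H=\tilde O(h)$, depending only on $n,\lambda,h,\kappa$, and a deterministic $\tilde O(h+D)$-round algorithm that computes a set $S$ of at most $15n/h$ nodes with the following property. If $d(u,v)\le\kappa H$ and some shortest $u$-$v$ path has at least $H$ edges, then some $x\in S$ satisfies*
$$d(u,x)+d(x,v)\le d(u,v)+H.$$

The proof uses the parameters
$$\eta=\frac1{8\lambda},\quad \delta=\frac1{2\lceil\log n\rceil},\quad L=\Big\lceil\frac{4\ln n}\eta\Big\rceil,\quad \ell=\frac L\delta,\quad \theta=\frac{12\ell}\eta,\quad K=\Big\lceil\frac{8\ln n}{\delta^2}\Big\rceil .$$
It also uses a polynomially bounded integer $R\ge1$, which we eventually set to $H$.

### 3.1 Computing Potentials

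An *$R$-potential* of $G$ is a function $f:V\to[0,R]$ with $f(v)-f(u)\le w(u,v)$ for every edge $(u,v)$. We first show how to maximize a linear function over $R$-potentials. This is the dual of a transport problem with distances truncated at $R$.

**Lemma 3.2.** *Let $G$ have at most $n$ nodes. Let each node $v$ know a number $b_v$, where $\sum_vb_v=0$ and $\|b\|_1\le2$. In $\tilde O(R)$ rounds of communication along the edges of $G$, in both directions, we can compute an $R$-potential $f$ such that $\langle b,f\rangle\ge\langle b,f^*\rangle-\eta R$ for every $R$-potential $f^*$. The values of $f$ are rationals with a common, polynomially bounded denominator.*

*Proof.* Edges of weight above $R$ impose no constraint, so we drop them. For $e=(u,v)$, let $(Bx)_e=x_v-x_u$ and $\bar w_e=2w(e)/R\in[2/R,2]$. Call $x\in[-1,1]^V$ *feasible* if $Bx\le\bar w$. The substitution $f=R(1+x)/2$ identifies feasible vectors with $R$-potentials, and it gives $\langle b,f\rangle=R\langle b,x\rangle/2$.

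Let $\tau=1/10$. Choose an integer $T=O(R\log n/\eta)$ with
$$\tau T\ge(R/\eta)\max\{3,\ln((T+2)n^2)\},$$
and let $\zeta=1/(T(T+3))$.

*The state.* We keep a number $g_e$ for each edge, known to both endpoints, and a number $q_v$ for each node. Initially all are zero. Define
$$m_v=1+\sum_{e\ni v}\exp(g_e),\qquad r_v=\sqrt{q_v^2+m_v^2},\qquad \Phi(q,g)=\sum_vr_v,$$
where $e\ni v$ ranges over the incoming and outgoing edges of $v$. Each $m_v$ is positive and convex in $g$, so $\Phi$ is convex. Initially $\Phi\le2n^2$. The partial derivatives are
$$\frac{\partial\Phi}{\partial q_v}=\frac{q_v}{r_v},\qquad \frac{\partial\Phi}{\partial g_e}=\exp(g_e)\Big(\frac{m_u}{r_u}+\frac{m_v}{r_v}\Big)\quad\text{for }e=(u,v).$$

*One step.* A *guess* $z$ gives each node a pair $(x_v,\mu_v)\in[-1,1]\times[0,1]$. It determines a new state $(q',g')$ by
$$g'=g+\tau(Bx-\bar w),\qquad y_e=\exp(g'_e)(\mu_u+\mu_v),\qquad q'=q+\tau(n^2b-B^\top y).$$
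Let $m'$ and $r'$ belong to the new state, and let $F(z)$ be the guess with pairs $(q'_v,m'_v)/r'_v$. Node $v$ can compute its pair in $F(z)$ from its own pair and those of its neighbors in $z$.

The map $F$ is a contraction in the maximum norm. To see this, let $z$ move with speed at most $1$ in every coordinate. Then
$$|\dot g'_e|\le2\tau,\qquad |\dot m'_v|\le2\tau m'_v,\qquad |\dot y_e|\le(4\tau+2)\exp(g'_e),\qquad |\dot q'_v|\le\tau(4\tau+2)m'_v .$$
Hence the unit vector $(q'_v,m'_v)/r'_v$ moves with speed at most $(|\dot q'_v|+|\dot m'_v|)/r'_v\le4\tau+4\tau^2<1/2$.

We iterate $F$, each time rounding all coordinates to multiples of $\zeta/8$ within their ranges, with error at most $\zeta/8$. One iteration turns a residual $\|z-F(z)\|_\infty=\xi$ into a residual of at most $\xi/2+3\zeta/16$. So $O(\log n)$ iterations give a guess $z$ with $\|z-F(z)\|_\infty\le\zeta$. We move to the state determined by this guess. The algorithm performs $T$ such steps, which takes $\tilde O(R)$ rounds.

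*Analysis.* The gradient of $\Phi$ at the new state differs from $(x,y)$ by at most $\zeta$ in coordinate $q_v$ and by at most $2\zeta\exp(g'_e)$ in coordinate $g_e$. Write $\Phi'=\Phi(q',g')$. We have $\sum_e\exp(g'_e)\le\Phi'/2$, $|g'_e-g_e|\le4\tau$, and $\|q'-q\|_1\le\tau(2n^2+2\Phi')$. By convexity,
$$\begin{aligned}\Phi'-\Phi&\le\langle x,q'-q\rangle+\langle y,g'-g\rangle+\zeta(n^2+\Phi')\\&=\tau\big(n^2\langle b,x\rangle-\langle\bar w,y\rangle\big)+\zeta(n^2+\Phi'),\end{aligned}\tag{2}$$
where the two terms containing $B$ have cancelled.

Let $\Phi_t$ be the value after step $t$, and let $x^{(t)},y^{(t)}$ be the vectors used in that step. The first term on the right of (2) is at most $n^2/5$, and $\zeta(t+3)\le1/T\le1/2$. Induction gives $\Phi_t\le(t+2)n^2$. The last term of (2) is therefore at most $n^2/T$, and summing over all steps yields
$$\Phi_T\le3n^2+\tau\sum_t\big(n^2\langle b,x^{(t)}\rangle-\langle\bar w,y^{(t)}\rangle\big).$$
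Now let $x^*$ be feasible and let $(q,g)$ be the final state. Since $y^{(t)}\ge0$,
$$\Phi_T\ge\|q\|_1\ge\langle q,x^*\rangle\ge\tau\sum_t\big(n^2\langle b,x^*\rangle-\langle\bar w,y^{(t)}\rangle\big).$$
Thus the average $\bar x$ of the vectors $x^{(t)}$ satisfies $\langle b,\bar x\rangle\ge\langle b,x^*\rangle-3/(\tau T)\ge\langle b,x^*\rangle-\eta$.

Moreover, $\tau T((B\bar x)_e-\bar w_e)=g_e\le\ln\Phi_T$. This gives $(B\bar x)_e\le\bar w_e+\eta/R\le(1+\eta/2)\bar w_e$. So $\bar x/(1+\eta/2)$ is feasible, and the scaling loses at most another $\eta$ in the objective. We output the corresponding $R$-potential. The claim about its denominator holds because all guesses are multiples of $\zeta/8$. ∎

### 3.2 Finding a Pivot or a Spread Potential

Let $A$ be a nonempty set of nodes. A node $x$ is a *pivot for $A$* if $d(x,v)+d(v,x)\le R$ for at least half of the nodes $v\in A$. An $R$-potential $f$ is *spread on $A$* if the average of $|f(v)-f(A)|$ over $v\in A$ exceeds $\eta R$. Note that the positive part and the negative part of $f-f(A)$ each contribute exactly half of this average.

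**Lemma 3.3.** *Suppose we are given $M$ disjoint node sets $X$, each with a nonempty subset $A\subseteq X$ and a one-word name known to its members. In $\tilde O(R+M+D)$ rounds we can find, for each $X$, either a pivot for $A$ in $G[X]$ or an $R$-potential of $G[X]$ that is spread on $A$.*

*Proof.* Consider one set $X$. All distances and potentials refer to $G[X]$. For nonempty $C\subseteq A$, define
$$\omega^+(C)=\max_f\,(f(A)-f(C)),\qquad\omega^-(C)=\max_f\,(f(C)-f(A)),$$
where $f$ ranges over all $R$-potentials. Let $\omega=\omega^++\omega^-$. We start with $C=A$, for which $\omega(C)=0$, and go through the $\lambda$ bit positions of the IDs.

The current bit splits $C$ into $C_0$ and $C_1$. If one of them is empty, we keep $C$. Otherwise, for $i\in\{0,1\}$, we use Lemma 3.2 to compute potentials $f_i^+$ and $f_i^-$ whose objective values $\tilde\omega_i^\pm$ are at least $\omega^\pm(C_i)-\eta R$. If one of these four potentials is spread on $A$, we return it. If not, we replace $C$ by the set $C_i$ that minimizes $\tilde\omega_i^++\tilde\omega_i^-$.

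We claim that this increases $\omega(C)$ by at most $4\eta R$. Let $p_i=|C_i|/|C|$, and consider the pointwise minimum
$$\phi=\min\{f_0^+-f_0^+(A),\ f_1^+-f_1^+(A)\}.$$
It satisfies all edge constraints, and any two of its values differ by at most $R$. So it is an $R$-potential up to an additive constant. Neither $f_i^+$ is spread, so the negative part of each $f_i^+-f_i^+(A)$ has average at most $\eta R/2$ over $A$. This gives $\phi(A)\ge-\eta R$. Also $\phi(C)=\sum_ip_i\phi(C_i)\le-\sum_ip_i\tilde\omega_i^+$. Therefore
$$\sum_ip_i\tilde\omega_i^+\le\phi(A)-\phi(C)+\eta R\le\omega^+(C)+\eta R.$$
The same argument with the pointwise maximum of the functions $f_i^--f_i^-(A)$ shows $\sum_ip_i\tilde\omega_i^-\le\omega^-(C)+\eta R$. The chosen index thus satisfies
$$\omega(C_i)\le\tilde\omega_i^++\tilde\omega_i^-+2\eta R\le\omega(C)+4\eta R.$$

If no potential is returned, we end with $C=\{x\}$ and $\omega(C)\le4\lambda\eta R=R/2$. Both $\min\{R,d(x,\cdot)\}$ and $R-\min\{R,d(\cdot,x)\}$ are $R$-potentials. Inserting them into $\omega^+$ and $\omega^-$, respectively, shows that
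$$\min\{R,d(x,v)\}+\min\{R,d(v,x)\}$$
has average at most $R/2$ over $v\in A$. By Markov's inequality it is less than $R$ for at least half of $A$, so $x$ is a pivot.

The sets $X$ are disjoint, so Lemma 3.2 runs in all of them simultaneously. Apart from this, each bit position requires $O(1)$ sums per set. ∎

### 3.3 Decomposing the Graph

Let $\Delta=R/\theta$.

**Lemma 3.4.** *Given $U\subseteq V$, in $\tilde O(R+h+D)$ rounds we can compute a partition of $V$ into at most $1+L|U|/h$ parts, a set $Y$ of at most $2|U|/h$ nodes, and a classification of the nodes of $U$ as* active*,* postponed*, or* covered*, such that:*

1. *every part contains at most $h$ active nodes;*
2. *at most $\delta|U|$ nodes are postponed;*
3. *for every covered node $v$ there is an $x\in Y$ with $d(v,x)+d(x,v)\le R$;*
4. *every path of weight at most $\Delta$ whose endpoints are active nodes of the same part stays inside that part.*

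*Proof.* Initially $V$ is the only part and all nodes of $U$ are active. A part is *large* if it contains more than $h$ active nodes. There are never more than $|U|/h\le h$ large parts. We perform $L$ stages. In each stage we apply Lemma 3.3 to all large parts $X$, where $A$ is the set of active nodes of $X$.

Suppose we obtain a pivot $x$. We add it to $Y$ and compute the distances from and to $x$ in $G[X]$ up to $R$ with Lemma 2.3. All nodes of $A$ at round-trip distance at most $R$ from $x$ become covered. These are at least $|A|/2>h/2$ nodes, which proves Property 3 and the bound on $|Y|$.

Suppose we obtain a spread potential $f$. The positive and negative parts of $f-f(A)$ are at most $R$, and each has average above $\eta R/2$ over $A$. So at least an $\eta/4$ fraction of $A$ has $f(v)>f(A)+\eta R/4$, and at least an $\eta/4$ fraction has $f(v)<f(A)$. Consider the thresholds $t_j=f(A)+3j\Delta$ for $j=1,\dots,\ell$. They are at most $f(A)+\eta R/4$, and the intervals $[t_j-\Delta,t_j+\Delta]$ are disjoint. By counting, we find a threshold $t$ whose interval contains $f(v)$ for at most $|A|/\ell$ nodes $v\in A$. These nodes become postponed, and we split $X$ into
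$$X^-=\{v\in X:f(v)\le t\}\quad\text{and}\quad X^+=\{v\in X:f(v)>t\}.$$
The new parts are named by appending one bit to the name of $X$.

In both cases, every resulting part has at most $(1-\eta/4)|A|$ active nodes. Since $n(1-\eta/4)^L\le1$, no part is large at the end. Each stage creates at most $|U|/h$ additional parts and postpones at most $|U|/\ell$ nodes. This proves Properties 1 and 2 and the bound on the number of parts.

Property 4 holds initially, and we check that a split preserves it. Let $\pi$ be a $u$-$v$ path of weight at most $\Delta$ whose endpoints are still active and lie on the same side. By induction $\pi$ lies in $X$, so every node $z$ of $\pi$ satisfies $f(v)-\Delta\le f(z)\le f(u)+\Delta$. If $u,v\in X^-$, then $f(u)<t-\Delta$ and hence $z\in X^-$. If $u,v\in X^+$, then $f(v)>t+\Delta$ and hence $z\in X^+$. ∎

### 3.4 Halving the Candidates

**Lemma 3.5.** *Given $U\subseteq V$, in $\tilde O(R+h+D)$ rounds we can compute $U'\subseteq U$ with $|U'|\le(1/2+\delta)|U|$ and a set $Y$ with $|Y|\le2|U|/h$ such that the following holds. Whenever $d(u,v)\le\kappa R$, either some $x\in Y$ satisfies $d(u,x)+d(x,v)\le d(u,v)+R$, or*
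$$c_{U'}(u,v)\ge\frac{1-\delta}2\,c_U(u,v)-K(1+\kappa\theta)\Big(1+\frac{L|U|}h\Big).$$

*Proof.* We apply Lemma 3.4, which provides $Y$. In all parts $X$ simultaneously, we then run Lemma 2.3 on $G[X]$ with the active nodes as sources, the set $U\cap X$, and range $\Delta$. This produces at most $n^2$ witness sets, each known to some node.

Color the nodes with two colors, uniformly and $K$-wise independently. A witness set is *unbalanced* if some color occurs in it fewer than $(1-\delta)K/2$ times. By Hoeffding's inequality this has probability at most $2\exp(-\delta^2K/2)\le2n^{-4}$. The expected number of unbalanced sets is below $1$, so Lemma 2.2 finds a coloring with none. Let $U'$ consist of the smaller color class of $U$ together with all postponed nodes. Then $|U'|\le(1/2+\delta)|U|$.

Let $d(u,v)\le\kappa R$, and let $\pi$ be a shortest $u$-$v$ path with $c_U(u,v)$ nodes of $U$. If $\pi$ contains a covered node, Property 3 gives the first alternative. Assume that it does not. Group the nodes $z$ of $\pi$ by $\lfloor d(u,z)/\Delta\rfloor$. This divides $\pi$ into at most $1+\kappa\theta$ node-disjoint *sections* of weight at most $\Delta$.

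We scan each section from its start. On reaching an active node $x$, let $X$ be its part and let $y$ be the last active node of $X$ in the section.

- If the subpath from $x$ to $y$ contains at least $K$ nodes of $U$, we call its prefix up to the $K$th of them a *window*, and we continue behind the window.
- Otherwise we call $x$ *lost* and continue with the next node.

In one section, all lost nodes of $X$ lie between the first of them and $y$, so there are fewer than $K$. In total, at most $K(1+\kappa\theta)(1+L|U|/h)$ nodes are lost. Every other node of $U$ on $\pi$ lies in a window or is postponed.

By Property 4, a window lies inside the part $X$ of its first node. It is therefore a shortest path of $G[X]$, of weight at most $\Delta$, that starts at a source and contains $K$ nodes of $U$. So there is a witness set for its two endpoints. This set lies on a path with the same endpoints and the same weight, and it contains at least $(1-\delta)K/2$ nodes of $U'$. Replace every window by such a path.

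The result is a $u$-$v$ walk of weight $d(u,v)$. Since weights are positive, it is a simple shortest path. It contains at least $(1-\delta)K/2$ nodes of $U'$ per window, as well as all postponed nodes of $\pi$ outside the windows. This gives the second alternative. ∎

### 3.5 Completing the Proof of Theorem 3.1

Let $I=\lceil\log h\rceil\le1/(2\delta)$, let $J=8KL(1+\kappa\theta)h$, and set $R=H=2IJ=\tilde O(h)$. Starting with $U_0=V$, we apply Lemma 3.5 to $U_i$ and obtain $U_{i+1}$ and $Y_i$, for $i=0,\dots,I-1$. We output $S=U_I\cup\bigcup_iY_i$. This takes $\tilde O(h+D)$ rounds.

We have $|U_i|\le2^{-i}(1+2\delta)^in\le3n/2^i$. Hence $|S|\le3n/h+\sum_i6n/(2^ih)\le15n/h$.

Let $u,v$ be as in the theorem. If the first alternative of Lemma 3.5 ever holds, we are done. Otherwise let $c_i=c_{U_i}(u,v)$, so that $c_0>H$. For $i<I$, the bound $n/h\le h$ gives
$$2^{i+1}(1+L|U_i|/h)\le2h+6Ln/h\le8Lh.$$
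Therefore $2^{i+1}c_{i+1}\ge(1-\delta)2^ic_i-J$, and
$$2^Ic_I\ge(1-\delta)^Ic_0-IJ\ge c_0/2-IJ>0.$$
So some shortest $u$-$v$ path contains a node of $U_I\subseteq S$. ∎

## 4 Distributed Exact Single-Source Shortest Paths Algorithm

Fix an instance $(G,a)$ of the labeled problem in which $1/\epsilon$ is an integer that is at most polylogarithmic. In this section, $W$ denotes the largest weight of this instance.

### 4.1 Computing an Overlay Network Deterministically

**Theorem 4.1.** *For every integer $h$ with $\sqrt n\le h\le n$, there is a deterministic $\tilde O(h+D)$-round algorithm that computes a directed graph $G'$ on a set $V'\subseteq V$ of $\tilde O(n/h)$ centers, with labels $a'$, such that:*

1. *the weights of $G'$ are positive, polynomially bounded integers that take only polylogarithmically many values;*
2. *every center knows its label and its incoming and outgoing edges with their weights;*
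3. *given $d_{a'}(x,G')$ for all centers $x$, every node $v$ can compute a $(1+\epsilon)$-approximation of $d_a(v,G)$ without communication.*

#### 4.1.1 Selecting Centers

Let $\gamma=\epsilon/(2\lceil\log n\rceil+4)$ and $\kappa=10/\gamma+4$, and let $H$ be as in Theorem 3.1. For each integer $j$ with $0\le j\le\log(4HW)$, we apply that theorem to $G^{\rho_j}$, where $\rho_j=\gamma2^j/(5H)$. The set $V'$ is the union of the resulting sets. Let $h^*=(2\kappa+18)H=\tilde O(h)$.

**Lemma 4.2.** *If $d(u,v)<\infty$, then there is a $u$-$v$ walk of weight at most $(1+\gamma)^{\lceil\log n\rceil}d(u,v)$ that can be cut at centers into subwalks of at most $h^*$ edges each.*

*Proof.* First consider a walk $\pi$ with exactly $4H$ edges, and choose $j$ with $2^j\le w(\pi)<2^{j+1}$. By (1), its weight in $G^{\rho_j}$ is at most $w(\pi)/\rho_j+4H\le\kappa H$. Take a shortest path of $G^{\rho_j}$ between its endpoints. If that path has fewer than $H$ edges, we call it a *shortcut* for $\pi$. Otherwise Theorem 3.1 gives a walk through a center whose weight in $G^{\rho_j}$ is at most $w(\pi)/\rho_j+5H$, and we call it a *detour* for $\pi$. A detour has at most $(\kappa+1)H$ edges, because all rounded weights are at least $1$. In both cases the weight in $G$ is at most $w(\pi)+5H\rho_j\le(1+\gamma)w(\pi)$.

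Now start with a shortest $u$-$v$ path. The current walk always consists of the detours inserted so far and the maximal subwalks outside them, which we call *stretches*. In one iteration, we cut every stretch with $m\ge16H$ edges into pieces of $4H$ edges and a shorter remainder. We replace each piece by its shortcut or detour. The stretches arising from it have at most $m/4+4H\le m/2$ edges, and the total weight grows by a factor of at most $1+\gamma$.

After $\lceil\log n\rceil$ iterations all stretches have fewer than $16H$ edges. Cut the walk at one center in each detour. Every resulting subwalk has at most $2(\kappa+1)H+16H=h^*$ edges. ∎

#### 4.1.2 Computing Distances to Centers

This step follows [Nan14, HKN16]. For $0\le j\le\log(h^*W)$, let $\varphi_j=\gamma2^j/h^*$. We run Lemma 2.3 on $G^{\varphi_j}$ with sources $V'$ and range $(1+2/\gamma)h^*$. Define
$$\hat d(x,v)=\Big\lfloor\min_j\varphi_j\,d(x,v,G^{\varphi_j})\Big\rfloor,$$
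where the minimum is over those $j$ for which the distance is within the range. It is $\infty$ if there is no such $j$. Applying (1), with $j=\lfloor\log d^{h^*}(x,v)\rfloor$ for the upper bound, we get
$$d(x,v)\le\hat d(x,v)\le(1+\gamma)\,d^{h^*}(x,v). \tag{3}$$
Every node $v$ now knows $\hat d(x,v)$ for all centers $x$. We repeat the computation on the reversed graphs, so that every center $x$ also knows $\hat d(x,y)$ for all centers $y$.

Finally, $h^*$ iterations of Bellman–Ford give every node $v$ the value $a'(v)=\min_u(a(u)+d^{h^*}(u,v))$. All of this takes $\tilde O(h^*+|V'|+D)=\tilde O(h+D)$ rounds.

#### 4.1.3 Completing the Proof of Theorem 4.1

The graph $G'$ has an edge $(x,y)$ for all distinct centers with $\hat d(x,y)<\infty$. Its weight is $\hat d(x,y)$ rounded up to the next number of the form $\lfloor(1+\gamma)^i\rfloor$. This rounding loses a factor of at most $1+\gamma$, and Properties 1 and 2 hold.

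For Property 3, node $v$ outputs
$$\min\Big\{a'(v),\ \min_{x\in V'}\big(d_{a'}(x,G')+\hat d(x,v)\big)\Big\}.$$
By (3) this is at least $d_a(v,G)$. For the upper bound, let $u$ attain the minimum in $d_a(v,G)$, and take the $u$-$v$ walk of Lemma 4.2. If it consists of one subwalk, then $a'(v)$ is at most $a(u)$ plus its weight. Otherwise $a'$ accounts for its first subwalk, edges of $G'$ account for the subwalks between centers, and $\hat d$ accounts for the last one. Each subwalk loses a factor of at most $(1+\gamma)^2$. So the output is at most
$$(1+\gamma)^{\lceil\log n\rceil+2}d_a(v,G)\le\exp(\epsilon/2)\,d_a(v,G)\le(1+\epsilon)\,d_a(v,G).\qquad∎$$

### 4.2 Maintaining Public Edges on the Overlay Network

Let $N=|V'|$. A *bundle* is a maximal nonempty set of edges of $G'$ with the same tail and the same weight. There are $M=\tilde O(N)$ bundles, and we first publish their names. We consider a process of $P\le n$ *phases*. At the end of each phase, an arbitrary set of centers is publicly declared *settled*. For a bundle $\beta$, let $\Gamma(\beta)$ be the set of unsettled heads of its edges, and let $n_\beta=|\Gamma(\beta)|$.

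**Lemma 4.3.** *For every integer $1\le k\le n$, there is a deterministic algorithm that takes $\tilde O(Nk+PD)$ rounds in total and ensures the following in every phase, before centers are settled. For every bundle $\beta$, at least $\min\{k,n_\beta\}$ of its edges to unsettled centers are public.*

The rest of this subsection proves the lemma.

#### 4.2.1 The Algorithm

Every bundle has $k$ *tokens*. Every unsettled center $v$ has $\operatorname{cap}(v)$ *slots* on each of the levels $1,\dots,\Lambda$, where $\Lambda=\lceil\log(Mk+1)\rceil$. A slot holds at most one token. A token of $\beta$ either occupies a slot of a center in $\Gamma(\beta)$ or is *unplaced*, which counts as level $\Lambda+1$. The placed tokens of a bundle are at distinct centers. The placement is public, so every placed token makes one edge public.

Initially all tokens are unplaced. Each phase begins with the following steps.

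1. Tokens at settled centers become unplaced. When $n_\beta\le4k$ holds for the first time, the tail of $\beta$ publishes all edges of $\beta$ to unsettled centers, and the tokens of $\beta$ are deleted for good.
2. For each bundle with $n_\beta\ge1$, let $\hat n_\beta$ be $n_\beta$ rounded down to a power of two. Its tail publishes this value if it is new.
3. Each unsettled center $v$ sets $\operatorname{cap}(v)$ to the smallest number in $\{1,2,4,\dots\}$ that is at least $2k\sum_{\beta:\,v\in\Gamma(\beta)}1/\hat n_\beta$. It publishes this value if it is new.
4. For $j=1,\dots,\Lambda$, we execute a maximal conflict-free set of moves to level $j$.

A *move to level $j$* is defined with respect to the placement at the start of iteration $j$. It takes a token of a bundle $\beta$ from a level above $j$ to an empty level-$j$ slot of a center $v\in\Gamma(\beta)$ that holds no token of $\beta$. The move uses three *resources*: the token, the slot, and the pair $(\beta,v)$. Two moves *conflict* if they share a resource.

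The values $\hat n_\beta$ never increase. Hence capacities never decrease, and no slot of an unsettled center disappears. Each of these values changes $O(\log n)$ times, so Steps 1–3 take $\tilde O(Nk+PD)$ rounds in total.

#### 4.2.2 Analysis

**Lemma 4.4.** *After Step 4, every token is placed.*

*Proof.* Let $Z_0$ be the set of all tokens, and let $Z_j$ be the set of tokens above level $j$ after iteration $j$. Consider a bundle $\beta$ with a token in $Z_j$. At most $2k$ centers hold a token of $\beta$ at the start or at the end of iteration $j$. Since $n_\beta>4k$, at least $n_\beta/2$ centers of $\Gamma(\beta)$ hold none at either time. After the iteration each of them is *full*, meaning that all its level-$j$ slots are occupied. Otherwise we could have added a move without conflict.

The number of tokens on level $j$ is therefore at least
$$\sum_{v\text{ full}}\operatorname{cap}(v)\ \ge\sum_{\beta\text{ with a token in }Z_j}\frac{n_\beta}2\cdot\frac{2k}{\hat n_\beta}\ \ge\ |Z_j|.$$
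These tokens and those of $Z_j$ all belong to $Z_{j-1}$. So $|Z_j|\le|Z_{j-1}|/2$, and $|Z_\Lambda|\le Mk/2^\Lambda<1$. ∎

**Lemma 4.5.** *The total number of executed moves is $\tilde O(Nk)$.*

*Proof.* When $v$ is settled, it holds at most $\Lambda\operatorname{cap}(v)$ tokens. Here
$$\operatorname{cap}(v)\le1+8k\sum_{\beta:\,v\in\Gamma(\beta)}1/n_\beta,$$
with all values taken at the start of that phase. Fix $\beta$ and order its heads by the time at which they are settled, with those never settled last. When the $i$th head from the end is settled, $n_\beta\ge i$. So the terms $1/n_\beta$ for this bundle add up to at most $1+\ln N$.

Hence tokens become unplaced at most $\Lambda(N+8kM(1+\ln N))$ times in total, in addition to the $Mk$ initially unplaced tokens. Every move lowers the level of a token, so each such event accounts for at most $\Lambda$ moves. ∎

It remains to implement Step 4. We derandomize a marking procedure in the style of Luby [Lub93], keeping the communication proportional to the size of the output.

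**Lemma 4.6.** *A maximal conflict-free set of moves to level $j$ can be found and published in $\tilde O(m+D)$ rounds, where $m$ is the size of the set found.*

*Proof.* A token is *owned* by the tail of its bundle. A slot of $v$ and a pair $(\beta,v)$ are owned by $v$. The placement is public, and both endpoints of an edge of $G'$ know that edge. So the owner of a resource knows all moves that use it.

We choose moves in batches and publish them. A move *remains* if it shares no resource with a chosen move. The *load* of a resource is the number of remaining moves that use it.

Suppose all loads are at most $t$, where $t$ is a power of two. Initially this holds for some $t=\operatorname{poly}(n)$. Call a resource *heavy* if its load exceeds $t/2$. We publish the heavy resources; suppose there are $r>0$ of them. Let $\mathcal M$ be the set of remaining moves that use a heavy resource, so that $|\mathcal M|\ge rt/6$.

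Mark the moves of $\mathcal M$ pairwise independently with probability $p=1/(8t)$. Let $x_\varrho$ be the number of marked moves that use the resource $\varrho$, and define
$$\Psi=\#\{\text{marked moves}\}-\sum_\varrho x_\varrho(x_\varrho-1).$$
Then $\mathbb E[\Psi]\ge p|\mathcal M|(1-3tp)\ge r/80$. Moreover, $\Psi$ is a sum of functions of the seed that are known to the owners. So Lemma 2.2 finds a seed with $\Psi\ge r/80$.

Every marked move uses a heavy resource, which gives $0\le\Psi\le\sum_{\varrho\text{ heavy}}(2x_\varrho-x_\varrho^2)$. By the Cauchy–Schwarz inequality, $\sum_{\varrho\text{ heavy}}x_\varrho\le2r$. Thus at most $2r$ moves are marked. We publish them and choose those that conflict with no other marked move. There are at least $\Psi\ge r/80$ such moves, and each reduces the load of a different heavy resource to zero.

The batch takes $\tilde O(r+D)$ rounds, and $r$ is at most $80$ times the number of moves it chooses. After $O(\log n)$ batches no resource is heavy, and we halve $t$. Once $t=1$ has been processed, no move remains. ∎

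By Lemma 4.4, every bundle that still has tokens has $k$ public edges to distinct unsettled centers. Step 1 takes care of the other bundles. By Lemmas 4.5 and 4.6, Step 4 takes $\tilde O(Nk+PD)$ rounds in total. This proves Lemma 4.3.

### 4.3 Computing Shortest Paths on the Overlay Network

**Lemma 4.7.** *The values $d_{a'}(x,G')$ of all centers $x$ can be computed and published deterministically in $\tilde O(N\sqrt D+D)$ rounds.*

*Proof.* We run Dijkstra's algorithm on $G'$ with initial values $a'$. Choose an integer $k=\Theta(\sqrt D)$. There are $P=\lceil N/k\rceil$ phases, and each settles $k$ centers, or all remaining ones if there are fewer. The values of the settled centers are public.

A phase begins with the algorithm of Lemma 4.3. Each unsettled center then computes its tentative distance from its label and its incoming edges. We find the $k$ smallest tentative distances by binary search, breaking ties by ID, and publish them. (If fewer than $k$ centers remain, we publish all.) Every node now simulates the next $k$ steps of Dijkstra's algorithm internally, using only these values, the public edges, and a common tie-breaking rule.

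We show by induction that each simulated step is a valid step on all of $G'$. Suppose fewer than $k$ centers have been settled in this phase. Let $t$ be the smallest true tentative distance of an unsettled center, attained at $v$. There are two cases.

- The tentative distance of $v$ was already $t$ at the start of the phase. Then either it was published, or $k$ values of at most $t$ were published. In the latter case, one of them belongs to a center that is still unsettled.
- The value $t$ comes from an edge $(x,v)$ whose tail was settled in this phase. Then either this edge is public, or $k$ public edges of the same bundle lead to centers that were unsettled at the start of the phase. In the latter case, one of these centers is still unsettled.

In both cases the simulation sees an unsettled center with value at most $t$. Simulated values are never smaller than the true tentative distances. So the center it settles has simulated value and true tentative distance exactly $t$, as required.

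The running time is $\tilde O(Nk+P(k+D))=\tilde O(N\sqrt D+D)$. ∎

### 4.4 Final Steps

*Proof of Theorem 1.1.* Choose an integer $h=\Theta(\sqrt nD^{1/4})$ between $\sqrt n$ and $n$. By Theorem 4.1 and Lemma 4.7, each instance of the labeled problem required by Lemma 2.4 is solved deterministically in
$$\tilde O\Big(h+\frac nh\sqrt D+D\Big)=\tilde O(\sqrt n\,D^{1/4}+D)$$
rounds. There are $O(\log^2n)$ instances. ∎

## 5 Conclusion and Open Problems

We have shown that exact SSSP in directed graphs with nonnegative, polynomially bounded integer weights can be solved deterministically in $\tilde O(\sqrt nD^{1/4}+D)$ rounds. By Theorem 4.1, an overlay network with $\tilde O(\sqrt n)$ centers can be built in $\tilde O(\sqrt n+D)$ rounds, as with random sampling. The factor $D^{1/4}$ therefore comes only from Lemma 4.7.

We leave open whether this step can be improved to match the randomized bound of [CF23, RHM+23]. It would also be interesting to allow negative weights and to make the internal computation polynomial.

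## Appendix

### A Proof of Lemma 2.3

We use the schedule that sends an entry at the time given by its distance plus its position in the list (see [HPD+19]). Each node keeps at most one entry $(b,x,Q)$ per source $x$, sorted by $(b,x)$. A source $x$ starts with $(0,x,\{x\}\cap U)$. In step $t=1,\dots,\lfloor\Delta\rfloor+\sigma$, a node sends the entry whose position $i$ satisfies $b+i=t$, if there is one. There is at most one, since $b+i$ strictly increases along the list.

Suppose $v$ receives $(b,x,Q)$ over an edge $(u,v)$. It forms $(b+w(u,v),x,Q')$, where $Q'=Q\cup(\{v\}\cap U)$ if $|Q|<K$ and $Q'=Q$ otherwise. It discards entries whose first component exceeds $\Delta$. For each source it keeps an entry with the smallest first component and, among those, the largest set. Every entry $(b,x,Q)$ at $v$ corresponds to an $x$-$v$ walk of weight $b$ that contains $Q$.

Call an entry at $v$ *final* if $b=d(x,v)$ and $|Q|=\min\{K,c_U(x,v)\}$. For $d(x,v)\le\Delta$, let $i_v(x)$ be the rank of $(d(x,v),x)$ among all sources, and let $t_v(x)=d(x,v)+i_v(x)$. We show by induction on $t_v(x)$ that $v$ holds a final entry for $x$ before step $t_v(x)$ and sends it in that step.

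This is clear for $v=x$. Otherwise let $u$ precede $v$ on a shortest $x$-$v$ path with $c_U(x,v)$ nodes of $U$. By the triangle inequality, every source ranked before $x$ at $u$ is also ranked before $x$ at $v$. So $t_u(x)<t_v(x)$, and $v$ obtains a final entry from $u$ in time. Every source $x'$ ranked before $x$ at $v$ has $t_v(x')<t_v(x)$, so its entry is final too. No entry underestimates a distance. Hence the entry for $x$ is at position $i_v(x)$ in step $t_v(x)$, and it is sent. ∎

### B Proof of Lemma 2.4

**An additive form.** Suppose the weights are nonnegative integers and the labels lie in $\{0,\dots,B\}$, where $B\ge1$. Let $q\ge1$ be an integer. Solve the labeled problem with weights $2qn\,w+1$, labels $2qn\,a$, and $\epsilon=1/(4q)$. Divide the result by $2qn$ and round down. This gives integers $\tilde d(v)$ with
$$d_a(v)\le\tilde d(v)\le\Big(1+\frac1{4q}\Big)\Big(d_a(v)+\frac1{2q}\Big)\le d_a(v)+\frac Bq. \tag{4}$$
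Taking zero weights, $a(s)=0$, all other labels $1$, and $q=2$, we find the nodes reachable from $s$. From now on the other nodes only relay messages, and all statements concern reachable nodes.

**Smoothing.** Let $w$ be nonnegative, polynomially bounded integer weights. Choose a positive integer $m=O(\log n)$ with $2^{m-1}\ge m\max_vd(s,v)$, and let $\delta_i=2^{m-1-i}$. We construct integer functions $f_0,\dots,f_m$ such that, for all $u$ and $v$,
$$f_i(s)=0,\qquad f_i(v)\ge m\,d(s,v),\qquad f_i(v)\le f_i(u)+(m+i)\,d(u,v)+\delta_i. \tag{5}$$
We start with $f_0(v)=\delta_0$ for all $v\ne s$.

Given $f_i$ with $i<m$, let $\alpha=m+i+1$ and $g(v)=\min_u(f_i(u)+\alpha\,d(u,v))$. Then $g(s)=0$, $g(v)\ge m\,d(s,v)$, and $g(v)\le g(u)+\alpha\,d(u,v)$. So every integer function $f_{i+1}$ with $f_{i+1}(s)=0$ and $g\le f_{i+1}\le g+\delta_i/2$ satisfies (5).

To compute such a function, let $u$ attain the minimum in $g(v)$. Comparing $g(v)\le f_i(v)$ with (5) gives $d(u,v)\le\delta_i$. Every node $z$ on a shortest $u$-$v$ path has $f_i(z)\ge f_i(u)$ by the choice of $u$, and $f_i(z)\le f_i(u)+2m\delta_i$ by (5). Let $B=6m\delta_i$. Consider the two partitions of the integers into half-open intervals of length $B$, with offsets $0$ and $B/2$. In at least one of them, all values of $f_i$ on this path lie in a single interval.

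For each of the two partitions, we do the following.

1. Keep the edges whose endpoints have their $f_i$-values in the same interval, and multiply their weights by $\alpha$.
2. Label each node $v$ with $f_i(v)$ minus the left end of its interval.
3. Apply (4) with $q=12m$, and add the left end back.

Both results at $v$ are at least $g(v)$, and one of them is at most $g(v)+\delta_i/2$. We let $f_{i+1}(v)$ be their minimum for $v\ne s$, and we set $f_{i+1}(s)=0$.

**Scaling.** Since $\delta_m=1/2$ and $f_m$ is integral, $f_m(v)\le f_m(u)+2m\,w(u,v)$ on every edge. Hence $p=\lfloor f_m/(2m)\rfloor$ satisfies
$$p(s)=0,\qquad p(v)\le p(u)+w(u,v),\qquad p(v)\ge\lfloor d(s,v)/2\rfloor .$$
Replace $w(u,v)$ by $w(u,v)+p(u)-p(v)\ge0$. This lowers $d(s,v)$ by $p(v)$, to at most $\lceil d(s,v)/2\rceil$. After $O(\log n)$ repetitions all distances from $s$ are at most $1$, so the sum of the values $p(v)$ is within $1$ of the original distance. This sum always lies between $0$ and the original distance, so all weights stay polynomially bounded. In total we solve $O(\log^2n)$ instances.

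We apply this procedure to the weights $2(nw+1)$, where $w$ is the input. All distances are then even, so we learn them exactly. Dividing by $2n$ and rounding down gives the distances for $w$. Finally, every node other than $s$ chooses as its parent the tail of an incoming edge that is tight for the modified weights. These weights are positive, and their shortest paths are also shortest for $w$. So the parents form a shortest-path tree. ∎
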